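# On Information Projection and Greedy Inference for Sparse Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyejo, Khanna, Ghosh and Poldrack construct structured priors by information projection. Their main theorem asserts that, for sparse structure, the resulting support selection objective is monotone and submodular, so that greedy selection attains a $(1-1/e)$ fraction of the optimum. This theorem cannot be proved at full strength, because it is false: two correlated bits refute it. We give short proofs of what can be recovered. Submodularity holds for almost every choice of default values if and only if the base density is a product. For correlated Gaussian densities, after a rescaling that leaves the algorithm unchanged, greedy selection attains a fraction $1-e^{-1/\kappa}$, where $\kappa$ is a sparse condition number. Examples in three variables show that this dependence on $\kappa$ is optimal up to a constant, and that no positive fraction holds in general. Their projection theorem stands, and has a classical two-line proof without duality.

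## 1 Introduction

A sparse approximation to a high dimensional distribution requires a choice of support, and there are usually too many supports to compare one by one. Koyejo et al. [1] score each support by the relative entropy cost of projecting onto it. Their analysis has two steps. The *projection theorem* [1, Theorem 3] identifies the projection with the restriction of the base density. The *submodularity theorem* [1, Theorem 8] asserts that the resulting score is monotone submodular. We regard the second as the main theorem, since it supplies the approximation guarantee announced in their abstract. It has since been used for group and matroid constraints [2].

We set out to simplify the proof of the submodularity theorem at full strength. **We do not achieve this, and Proposition 3 shows that no such proof exists.** The argument in [1] applies an inequality of Madiman and Tetali [3], but omits its hypothesis that the reference measure is a product. Zhang et al. [4] observed erratic behavior of greedy selection on this objective in simulations. We know of no earlier counterexample to the theorem.

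Our results on the statements of [1] are the following:

- We record a direct proof of the projection theorem (Section 2). The argument is classical, going back to Kullback and Leibler [5] and Csiszár [6], and we claim no novelty for it.
- We refute the submodularity theorem, and determine the base densities for which it holds regardless of the default values (Section 3). The proof uses no entropy inequality. It rests on the fact that one probability density cannot lie below another unless the two are equal.

We then turn to the algorithm:

- We prove a replacement guarantee for Gaussian densities, the case that motivates [1] (Section 3.1).
- We show that the $(1-1/e)$ guarantee itself fails, and that the replacement has the correct order (Section 4).

The closest precedent for the Gaussian guarantee is the work of Das and Kempe [7]. They introduced the submodularity ratio and bounded it by sparse eigenvalues for the $R^2$ objective. Elenberg et al. [8] extended this to restricted strongly concave objectives. Our objective contains their quadratic term and also a log-determinant. What we add is a single estimate that controls both. Complete proofs are collected in the supplement, and none relies on a result of [1].

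### 1.1 Preliminaries

Write $[d]=\{1,\dots,d\}$, and $\mathsf s'=[d]\setminus\mathsf s$ for $\mathsf s\subseteq[d]$. Subvectors are written $x_{\mathsf s}$, principal submatrices $\mathbf B_{\mathsf s}$, and determinants $|\mathbf B|$. The positive semidefinite order is $\preceq$.

A set function $F$ is *normalized* when $F(\emptyset)=0$, and *monotone* when it is nondecreasing under inclusion. It is *submodular* when
$$F(\mathsf u\cup\mathsf v)+F(\mathsf u\cap\mathsf v)\le F(\mathsf u)+F(\mathsf v)\qquad\text{for all }\mathsf u,\mathsf v.$$
*Greedy selection* starts from $\mathsf s_0=\emptyset$ and forms $\mathsf s_{j+1}$ by adding to $\mathsf s_j$ a new element that makes $F$ largest. Ties are broken arbitrarily.

From Section 3 onward we work in the following setting.

**Assumption 1.** *The sample space is a product of $d$ countable sets with counting measure, or is $\mathbb R^d$ with Lebesgue measure. The density $p$ and its marginals $p_{\mathsf u}(x_{\mathsf u})=\int p(x)\,dx_{\mathsf u'}$ are positive and finite everywhere.*

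In particular $p_\emptyset=1$. We abbreviate $p_{\{i\}}$ to $p_i$.

## 2 Projection onto a structured domain

Let $p>0$ be a density with respect to $\nu$, and let $\mathsf A$ be a measurable constraint set. It is useful to name the measure against which densities on $\mathsf A$ are taken.

**Theorem 2.** *Let $\lambda$ be a measure on $\mathsf A$ with $0<Z=\int_{\mathsf A}p\,d\lambda<\infty$. Among probability densities $q$ on $(\mathsf A,\lambda)$, the minimum of $\int_{\mathsf A}q\log(q/p)\,d\lambda$ is $-\log Z$. It is attained exactly when $q=p/Z$ almost everywhere.*

If $\nu(\mathsf A)>0$, taking $\lambda=\nu|_{\mathsf A}$ gives the projection theorem of [1].

If $\nu(\mathsf A)=0$, every distribution on $\mathsf A$ has infinite relative entropy in the usual sense, so a convention is needed. For coordinate subspaces, the calculations in [1] integrate against Lebesgue measure on the subspace. Theorem 2 covers this choice of $\lambda$ as well, and the minimizer is then the conditional density. In particular, $\mathsf A=\mathsf W\times\{\hat y\}$ gives the posterior $p(w\mid\hat y)$.

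## 3 Projection onto sparse supports

Fix a vector $c$ of default values. For $\mathsf A=\{x:x_{\mathsf s'}=c_{\mathsf s'}\}$, the constant in Theorem 2 is $Z=p_{\mathsf s'}(c_{\mathsf s'})$. The best support of size $k$ therefore maximizes
$$J(\mathsf s)=\log p_{\mathsf s'}(c_{\mathsf s'}),\qquad\text{or equivalently}\qquad \tilde J(\mathsf s)=J(\mathsf s)-J(\emptyset).$$
Theorem 8 of [1] states that $\tilde J$ is always normalized, monotone and submodular. It is normalized by definition. The other two properties both fail, even under the conventions of [1] that $0<p\le1$.

**Proposition 3.** *Let $d=2$ and $c=0$.*

*(a) On $\{0,1\}^2$, let $p(0,0)=p(1,1)=\frac13$ and $p(0,1)=p(1,0)=\frac16$. Then $\tilde J$ is not submodular.*

*(b) On $\mathbb R^2$, let $p(x)=\exp\big(-\pi(4x_1^2+x_2^2/4)\big)$. Then $\tilde J$ is not monotone.*

Each failure can be located in the original proof. Theorem V of [3] says that $\mathsf u\mapsto\mathrm{KL}(q_{\mathsf u}\|p_{\mathsf u})$, when finite, is supermodular *provided that $p$ is a product*. The version quoted in [1] drops this proviso. The proof of monotonicity assumes that a joint density is at most its marginal, which is true for counting measure but not for Lebesgue measure.

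The statement in [1] places no restriction on $c$. In that generality, the omitted hypothesis is necessary as well as sufficient.

**Theorem 4.** *The function $\tilde J$ is submodular for almost every $c$ if and only if $p=\prod_ip_i$ almost everywhere. In that case, for almost every $c$,*
$$\tilde J(\mathsf s)=-\sum_{i\in\mathsf s}\log p_i(c_i),\tag{1}$$
*and $\tilde J$ is monotone exactly when $p_i(c_i)\le1$ for all $i$. If $p=\prod_ip_i$ everywhere, these conclusions hold for every $c$.*

On a countable space, "almost every" means "every", and $p_i(c_i)\le 1$ is automatic. The additivity of $\tilde J$ for products already appears in [1, Corollary 10]. The converse shows that this is the only case in which submodularity holds regardless of $c$. In this case the optimal support is found by sorting.

A dependent density may still give a submodular objective at a particular $c$. Write $\Delta(\mathsf t\mid\mathsf s)=J(\mathsf s\cup\mathsf t)-J(\mathsf s)$. For $i\notin\mathsf s$, the definition of $J$ gives
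$$\Delta(\{i\}\mid\mathsf s)=-\log p(x_i=c_i\mid x_{\mathsf u}=c_{\mathsf u}),\qquad \mathsf u=(\mathsf s\cup\{i\})'.$$
So $\tilde J$ is monotone submodular at $c$ exactly when these conditional densities are at most one and are nonincreasing in $\mathsf u$.

### 3.1 Greedy inference for Gaussian densities

For Gaussian densities, a guarantee survives without submodularity. Its strength depends on how close the precision matrix is to a diagonal matrix on sparse vectors.

**Theorem 5.** *Let $p=\mathcal N(\mu,\mathbf\Lambda^{-1})$, let $c\in\mathbb R^d$, and let $1\le k\le d$. Suppose that $\gamma\in(0,1]$ and a positive diagonal matrix $\mathbf D\preceq2\pi\mathbf I$ satisfy*
$$\gamma\mathbf D_{\mathsf u}\preceq\mathbf\Lambda_{\mathsf u}\preceq\mathbf D_{\mathsf u}\qquad\text{whenever }1\le|\mathsf u|\le2k.\tag{2}$$
*Then greedy selection satisfies*
$$\tilde J(\mathsf s_k)\ge(1-e^{-\gamma})\max_{|\mathsf s|\le k}\tilde J(\mathsf s).$$

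For a product Gaussian with $\mathbf\Lambda\preceq 2\pi\mathbf I$, we may take $\mathbf D=\mathbf\Lambda$ and $\gamma=1$, which recovers the constant $1-1/e$. The condition $\mathbf D\preceq2\pi\mathbf I$ reflects the dependence of $\tilde J$ on the units of $x$. Changing units gives a statement for every nondegenerate Gaussian.

**Corollary 6.** *Let $p=\mathcal N(\mu,\mathbf\Lambda^{-1})$, let $c\in\mathbb R^d$, and let $1\le k\le d$. Let $m$ and $M$ be the least and greatest eigenvalues among the matrices $\mathbf\Lambda_{\mathsf u}$ with $1\le|\mathsf u|\le2k$. Set $\kappa=M/m$ and*
$$G(\mathsf s)=\tilde J(\mathsf s)+\frac{|\mathsf s|}2\log\frac M{2\pi}.$$
*Then $G$ and $J$ have the same greedy sequences and the same maximizers of size $k$, and*
$$G(\mathsf s_k)\ge(1-e^{-1/\kappa})\max_{|\mathsf s|\le k}G(\mathsf s).$$

## 4 Examples

A failure of submodularity need not imply a failure of greedy selection, so we examine the algorithm directly. Throughout this section, $d=3$, $k=2$ and $c=0$.

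### 4.1 Binary variables

For $0<\epsilon<\frac12$, give weight $1$ to the points $000$ and $110$, weight $2\epsilon$ to $001$, and weight $\epsilon$ to each of the other five points of $\{0,1\}^3$. Let $p$ be proportional to these weights. Then $e^{\tilde J(\mathsf s)}$ is the total weight of the points that vanish outside $\mathsf s$:

| $\mathsf s$ | $\{1\},\{2\}$ | $\{3\}$ | $\{1,3\},\{2,3\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| $e^{\tilde J(\mathsf s)}$ | $1+\epsilon$ | $1+2\epsilon$ | $1+4\epsilon$ | $2+2\epsilon$ |

Greedy selection takes coordinate $3$ first. It attains the fraction $\log(1+4\epsilon)/\log(2+2\epsilon)$ of the optimum, which tends to zero with $\epsilon$.

### 4.2 Gaussian regression posteriors

Every $\mathcal N(\mu,\mathbf\Lambda^{-1})$ arises as a posterior in the regression model of [1]. Take a centered prior with precision $\mathbf\Lambda/2$, unit noise variance, design $\mathbf Z=(\mathbf\Lambda/2)^{1/2}$, and response $\mathbf Z^{-1}\mathbf\Lambda\mu$. With $h=\mathbf\Lambda\mu$, Gaussian integration gives
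$$2\tilde J(\mathsf s)=h_{\mathsf s}^\top(\mathbf\Lambda_{\mathsf s})^{-1}h_{\mathsf s}-\log\big|\mathbf\Lambda_{\mathsf s}/(2\pi)\big|.\tag{3}$$

**The scale condition cannot be dropped.** Let $\mu=0$, $0<\epsilon<\log\frac43$, and
$$\mathbf\Lambda=2\pi\begin{pmatrix}1&-\frac12&0\\-\frac12&1&0\\0&0&e^{-\epsilon}\end{pmatrix}.$$
Then $p<1$, and (3) becomes
$$2\tilde J(\mathsf s)=\epsilon\,\mathbf 1[3\in\mathsf s]+\log\tfrac43\cdot\mathbf 1[\{1,2\}\subseteq\mathsf s].$$
Greedy selection again takes coordinate $3$ first, and attains the fraction $\epsilon/\log\frac43$. This tends to zero, although $\tilde J$ is monotone and (2) holds with $\mathbf D=3\pi\mathbf I$ and $\gamma=\frac13$.

**The order in $\gamma$ is optimal.** Let $0<\rho<1$, $\tau>0$, and
$$\mathbf\Lambda=\begin{pmatrix}1&-\rho&0\\-\rho&1&0\\0&0&1\end{pmatrix},\qquad h=\tau(1,1,2)^\top.$$
Theorem 5 applies with $\mathbf D=(1+\rho)\mathbf I$ and $\gamma=1/\kappa=(1-\rho)/(1+\rho)$. The determinant term in (3) is the same for all singletons and does not depend on $\tau$.

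Greedy selection takes coordinate $3$ first, and ends with quadratic term $5\tau^2$. The support $\{1,2\}$ has quadratic term $2\tau^2/(1-\rho)$. As $\tau\to\infty$, the limiting fraction attained, for either $\tilde J$ or $G$, is therefore at most $\frac52(1-\rho)\le5\gamma$. The guaranteed fraction is $1-e^{-\gamma}\ge\gamma/2$.

## 5 Conclusion

The identification of information projection with restriction in [1] is correct once a reference measure on the constraint set is fixed. The submodularity theorem and the general $(1-1/e)$ guarantee are not. Submodularity at all default values characterizes independence, while for correlated Gaussians the guarantee is governed by a sparse condition number. That guarantee is weak when the features are nearly collinear, and Section 4.2 shows that this is unavoidable in the worst case. The empirical findings of [1] are unaffected, but later guarantees that invoke its Theorem 8 need an additional hypothesis.

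---

# Supplement: Proofs

## Projection onto a structured domain

**Theorem 2** (the projection is the restriction).

*Proof.* Put $r=p/Z$. Since $q$ and $r$ both integrate to one over $\mathsf A$,
$$\int_{\mathsf A}q\log\frac qp\,d\lambda+\log Z=\int_{\mathsf A}\Big(q\log\frac qr-q+r\Big)\,d\lambda .$$
The integrand on the right is nonnegative and vanishes exactly where $q=r$, because $t\log t-t+1\ge0$ on $[0,\infty)$, with equality only at $t=1$. $\square$

## Projection onto sparse supports

**Proposition 3** (counterexamples).

*Proof.* (a) Both marginals are uniform, so
$$J(\{1\})+J(\{2\})=\log\tfrac14<\log\tfrac13=J(\emptyset)+J(\{1,2\}).$$

(b) The factors $e^{-4\pi x_1^2}$ and $e^{-\pi x_2^2/4}$ integrate to $\frac12$ and $2$, so $p$ is a density. We have $J(\emptyset)=\log p(0,0)=0$, whereas $J(\{1\})=\log\int p(x_1,0)\,dx_1=\log\frac12$. $\square$

**Theorem 4** (submodularity characterizes products).

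*Proof.* Suppose that $\tilde J$ is submodular at $c$. Complementation exchanges unions and intersections, so $F(\mathsf u)=J(\mathsf u')=\log p_{\mathsf u}(c_{\mathsf u})$ is also submodular. Since $F(\emptyset)=0$, we have $F(\mathsf u\cup\mathsf v)\le F(\mathsf u)+F(\mathsf v)$ for disjoint sets. Hence
$$p(c)\le\prod_ip_i(c_i).$$
Both sides integrate to one in $c$. If the inequality holds almost everywhere, it is therefore an equality almost everywhere.

Conversely, suppose that $p=\prod_ip_i$ almost everywhere (respectively, everywhere). Integrating gives $p_{\mathsf u}=\prod_{i\in\mathsf u}p_i$ almost everywhere (respectively, everywhere) for each of the finitely many sets $\mathsf u$. This yields (1). A function of the form (1) satisfies the submodular inequality with equality, and is monotone exactly when each $-\log p_i(c_i)$ is nonnegative. $\square$

## Greedy inference for Gaussian densities

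**Theorem 5** (the greedy guarantee).

*Proof.* Translate so that $c=0$.

*Computing the gains.* Fix disjoint sets $\mathsf s$ and $\mathsf t\ne\emptyset$ whose union $\mathsf u$ has at most $2k$ elements. The function $x_{\mathsf u}\mapsto p(x_{\mathsf u},0)$ is a positive multiple of a Gaussian density with precision $\mathbf\Lambda_{\mathsf u}$. Integrating out $x_{\mathsf s}$ leaves a function of $y=x_{\mathsf t}$ of the form
$$g(y)=g(0)\exp\big(b^\top y-\tfrac12y^\top\mathbf By\big),\qquad\mathbf B^{-1}=\big((\mathbf\Lambda_{\mathsf u})^{-1}\big)_{\mathsf t}.$$
Invert (2), restrict to $\mathsf t$, and invert again. As $\mathbf D$ is diagonal, this gives $\gamma\mathbf D_{\mathsf t}\preceq\mathbf B\preceq\mathbf D_{\mathsf t}$. Set
$$\mathbf C=\mathbf D_{\mathsf t}^{-1/2}\mathbf B\mathbf D_{\mathsf t}^{-1/2},\qquad r=\mathbf D_{\mathsf t}^{-1/2}b,\qquad\ell_i=\log(2\pi/D_{ii})\ge0.$$
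We have $e^{J(\mathsf s)}=g(0)$, and $e^{J(\mathsf s\cup\mathsf v)}=\int g(y_{\mathsf v},0)\,dy_{\mathsf v}$ for nonempty $\mathsf v\subseteq\mathsf t$. Evaluating this Gaussian integral gives
$$2\Delta(\mathsf v\mid\mathsf s)=\sum_{i\in\mathsf v}\ell_i+r_{\mathsf v}^\top(\mathbf C_{\mathsf v})^{-1}r_{\mathsf v}-\log|\mathbf C_{\mathsf v}|.\tag{4}$$

*Comparing with an additive function.* Every eigenvalue $z$ of $\mathbf C_{\mathsf v}$ lies in $[\gamma,1]$, so
$$1\le\frac1z\le\frac1\gamma,\qquad 1-z\le-\log z\le\frac{1-z}z\le\frac{1-z}\gamma.$$
The sum of $1-z$ over these eigenvalues is the trace $\sum_{i\in\mathsf v}(1-C_{ii})$. With $w_i=\frac12(\ell_i+r_i^2+1-C_{ii})\ge0$, equation (4) therefore gives
$$\sum_{i\in\mathsf v}w_i\le\Delta(\mathsf v\mid\mathsf s)\le\frac1\gamma\sum_{i\in\mathsf v}w_i.$$
Applying this to $\mathsf v=\mathsf t$ and to each singleton in $\mathsf t$, we obtain
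$$\sum_{i\in\mathsf t}\Delta(\{i\}\mid\mathsf s)\ge\gamma\,\Delta(\mathsf t\mid\mathsf s)\ge0.\tag{5}$$
This also holds trivially for $\mathsf t=\emptyset$. In particular, $\tilde J$ is monotone on sets of size at most $2k$.

*The greedy recursion.* This step is the standard argument of [9], in the form used in [7]. Let $\mathsf o$ maximize $\tilde J$ over sets of size at most $k$. For $j<k$, put $\mathsf t=\mathsf o\setminus\mathsf s_j$, so that $|\mathsf t|\le k$ and $|\mathsf s_j\cup\mathsf t|\le2k$. The greedy gain is nonnegative and is at least every $\Delta(\{i\}\mid\mathsf s_j)$. By (5) and monotonicity,
$$k\big(\tilde J(\mathsf s_{j+1})-\tilde J(\mathsf s_j)\big)\ge\sum_{i\in\mathsf t}\Delta(\{i\}\mid\mathsf s_j)\ge\gamma\,\Delta(\mathsf t\mid\mathsf s_j)\ge\gamma\big(\tilde J(\mathsf o)-\tilde J(\mathsf s_j)\big).$$
Thus $\tilde J(\mathsf o)-\tilde J(\mathsf s_{j+1})\le(1-\gamma/k)\big(\tilde J(\mathsf o)-\tilde J(\mathsf s_j)\big)$. Since $\tilde J(\mathsf s_0)=0\le\tilde J(\mathsf o)$, after $k$ steps we have
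$$\tilde J(\mathsf o)-\tilde J(\mathsf s_k)\le(1-\gamma/k)^k\tilde J(\mathsf o)\le e^{-\gamma}\tilde J(\mathsf o).\qquad\square$$

**Corollary 6** (arbitrary scale).

*Proof.* The difference $G(\mathsf s)-J(\mathsf s)$ depends only on $|\mathsf s|$, which proves the first assertion.

Let $a=\sqrt{M/(2\pi)}$, and replace $x$ by $ax$ and $c$ by $ac$. Each marginal $p_{\mathsf u}(c_{\mathsf u})$ is multiplied by $a^{-|\mathsf u|}$, so the normalized objective becomes $\tilde J(\mathsf s)+|\mathsf s|\log a=G(\mathsf s)$. The precision becomes $2\pi\mathbf\Lambda/M$, which satisfies (2) with $\mathbf D=2\pi\mathbf I$ and $\gamma=m/M$. Theorem 5 now gives the bound. $\square$
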